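# A Dimension-Free Oracle Property for the Sparse Precision Matrix of a Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the sparse $d\times d$ precision matrix of a vector autoregression from $T$ observations, under the Stein, least squares, von Neumann and D-trace losses. A three-step procedure based on the SCAD or MCP penalty recovers the support once the non-zero entries exceed a multiple of $\sqrt{\log d/T}$. Our main result couples its error with the Gaussian matrix that describes the oracle estimator in fixed dimension. For short-memory processes with Gaussian-type innovations, the coupling error is negligible in every norm when $T\gg(s+\log d)\log d$, where $s$ is the maximal degree. The number of non-zero parameters may far exceed $T$. We need neither incoherence nor bounds on $\ell_\infty$ operator norms. For independent Gaussian data, the resulting rate is locally minimax in every norm and on every graph.

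**Keywords:** Bregman divergence; Gaussian approximation; oracle property; support recovery.

## 1 Introduction

A Vector AutoRegression (VAR) with many variables can be estimated only under a structural restriction, most often sparsity. Basu and Michailidis (2015) placed this restriction on the transition matrices, while Shu and Nan (2019) placed it on the precision matrix of dependent observations. Poignard and Asai (2021) linked the two views through the precision matrix $\Theta_0$ of the vector stacking current and lagged variables.

We consider their problem: estimate the $d\times d$ matrix $\Theta_0$, which has $k_0\ge d$ non-zero entries and at most $s$ per column, from $T$ observations. They penalized four losses and obtained $\ell_1$, $\ell_2$ and $\ell_\infty$ error bounds, together with support recovery. Their Corollaries 3.7–3.10 all require $T\gtrsim d^2\log d$. The requirement involves $k_0^2\log d$ for the Stein and D-trace losses, and $k_0^9\log d$ for the von Neumann loss.

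Sharper results exist for independent data. Loh and Wainwright (2017) proved that the SCAD or MCP penalized likelihood equals the oracle estimator when $T\gtrsim s^2\log d$, under bounds on the $\ell_\infty$ operator norms of the covariance and of the inverse Hessian. Such bounds do not follow from eigenvalue conditions. Sun, Tan, Liu and Zhang (2017) obtained the oracle Frobenius rate, and a spectral rate of order $s/\sqrt T+\sqrt{\log d/T}$ on regular graphs, for $T\gtrsim(k_0+s^2)\log d$. Neighborhood regression selects a Gaussian graph with $T\gtrsim s\log d$ (Meinshausen and Bühlmann, 2006; Zhang, 2010). Ren, Sun, Zhang and Zhou (2015) proved entrywise normality for $T\gg(s\log d)^2$, without a signal condition. For time series, Tugnait (2026) gave Frobenius bounds and graph recovery under non-convex penalties, and Zhai, Kolar and Wu (2026) gave Gaussian approximations for the maximum norm.

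Our contributions are the following. First, we recover the support under a signal condition of optimal order, with no separate restriction on $s$ or $k_0$. Second, for each of the four losses, we prove that the whole error matrix equals the classical Gaussian limit of the oracle plus a remainder whose sub-Gaussian norm is $o(T^{-1/2})$. This identifies the leading term of the error in all norms at once, and requires only $T\gg(s+\log d)\log d$. We know of no earlier result of this kind, even for independent data. Third, we prove a matching lower bound for every norm. Finally, we lower the sample size needed by the one-shot penalized Stein estimator from $k_0^2\log d$ to $sk_0/\log d$.

The procedure uses known devices: the recursive gradients of Nguyen, Liu, Scheinberg and Takáč (2017), the averaging of Polyak and Juditsky (1992), the de-biasing of Janková and van de Geer (2015), and the two separate pilots of Newey and Robins (2018). We arrange them so that each sample covariance multiplies only quantities computed from earlier data, which removes the second-order bias. The coupling adapts the martingale embedding of Eldan, Mikulincer and Zhai (2020), with operator norms in place of Hilbert–Schmidt norms.

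Section 2 presents the model. Section 3 gives the estimator and its properties. Intermediary results and proofs are in Sections 4 and 5.

**Notations.** We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ for the Euclidean or operator norm. For a matrix, $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ are the Frobenius, entrywise $\ell_1$, maximum and row-sum norms. For a random matrix, $\|M\|_\psi=\sup_{\|B\|_F=1}\|\langle B,M\rangle\|_{\psi_2}$, where $\psi_2$ is the sub-Gaussian Orlicz norm. A block $I$ is a set of consecutive times. We put $S_I=|I|^{-1}\sum_{t\in I}X_tX_t^\top$, $\widehat S=S_{\{1,\dots,T\}}$ and $\ell=\log(dT)$. The positive constants $c,C,C_0,C_1,\dots$ depend only on $\kappa$, defined below.

## 2 The VAR model and its precision matrix

Let $(Y_t)$ be a stable $N$-dimensional VAR with centered innovations,
$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+u_t,\qquad p\ge0 .$$
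We observe $X_t=(Y_{t-p}^\top,\dots,Y_t^\top)^\top$ for $t=1,\dots,T$, of dimension $d=N(p+1)\ge2$. Write $X_t=\sum_{j\ge0}\Psi_ju_{t-j}$, $\Sigma=\mathrm{Var}(X_t)$ and $\Theta_0=\Sigma^{-1}$. The last block row of $\Theta_0$ is $\mathrm{Var}(u_t)^{-1}(-A_p,\dots,-A_1,I_N)$, so $\Theta_0$ determines the VAR coefficients.

Let $\mathcal A$ be the support of $\Theta_0$ and $\mathcal A_j=\{i:(i,j)\in\mathcal A\}$. Put $k_0=|\mathcal A|$, $s=\max_j|\mathcal A_j|$ and $\theta_{\min}=\min_{\mathcal A}|\Theta_{0,ij}|$.

**Assumption 1.** *The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for some $\kappa\ge2$.*

**Assumption 2.** *We have $u_t=\varphi_0(g_t)$, where the $g_t$ are independent standard Gaussian vectors of some finite dimension. There are an $L$-Lipschitz map $\varphi$ and an integer $m\ge1$ such that $X_t^*=\sum_{j<m}\Psi_j\varphi(g_{t-j})$ satisfies $\mathbb E\|X_t-X_t^*\|^4\le(dT)^{-80}$. We put $\sigma=1\vee L\sum_{j<m}\|\Psi_j\|$.*

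**Remark.** (i) Suppose $p$ is fixed, $\|\Psi_j\|$ decays geometrically uniformly in $N$, and $\varphi_0$ has a bounded Lipschitz constant, as for Gaussian innovations. Then $\sigma=O(1)$ and $m=O(\ell)$. We call this the *standard case*. The rates in the Introduction refer to it, with $\log T\lesssim\log d$.

(ii) Heavier tails are allowed. Let $u_t=De_t$, with $\|D\|$ bounded, $e_{t,i}=f_i(g_{t,i})$ and $|f_i'(x)|\lesssim(1+|x|)^r$. Clipping $g_{t,i}$ at a multiple of $\sqrt\ell$ gives $L=O(\ell^{r/2})$. This covers Laplace shocks and many other sub-Weibull shocks.

(iii) Assumption 2 replaces the mixing and tail conditions of Poignard and Asai (2021). Neither set of conditions contains the other.

## 3 Oracle inference through the sparse precision matrix

### 3.1 Framework

Let $\mathcal V$ be the space of symmetric matrices supported on $\mathcal A$. The map $P$ sets the entries outside $\mathcal A$ to zero, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. For $\Theta\succ0$ and $a\in[0,1]$, put $R_a(\Theta)=(a\Theta+(1-a)I_d)^{-1}$. Given a symmetric probability measure $\nu$ on $[0,1]^2$, define
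$$\mathcal K_\Theta M=\int R_a(\Theta)MR_{a'}(\Theta)\,\nu(da,da'),\qquad H_\Theta=P_{\mathcal V}\mathcal K_\Theta|_{\mathcal V},\qquad\Pi_\Theta=H_\Theta^{-1}P_{\mathcal V}\mathcal K_\Theta .$$
Up to a constant factor, $\mathcal K_{\Theta_0}$ is the Hessian of each loss at $(\Theta,\widehat S)=(\Theta_0,\Sigma)$, for the following choices:

(i) Stein: $\nu=\delta_{(1,1)}$;

(ii) least squares: $\nu=\delta_{(0,0)}$;

(iii) von Neumann: $\nu$ uniform on the diagonal;

(iv) D-trace: $\nu=\frac12(\delta_{(1,0)}+\delta_{(0,1)})$.

This holds for either order of the arguments of a divergence. The oracle estimator minimizes the unpenalized loss over $\mathcal V$. For fixed $d$, the delta method shows that its error is $Z+o_P(T^{-1/2})$, where
$$Z=-\Pi_{\Theta_0}\big(\Theta_0(\widehat S-\Sigma)\Theta_0\big).\tag{1}$$
Our benchmark is a centered Gaussian matrix with the covariance of $Z$.

Let $p_\lambda$ be the SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) penalty with shape parameter $\zeta$. Then $|p_\lambda'|\le\lambda=p'_\lambda(0+)$, and $p_\lambda'(x)=0$ for $|x|\ge\zeta\lambda$. Moreover, $p_\lambda(x)+\mu x^2/2$ is convex, with $\mu=1/(\zeta-1)$ for SCAD and $\mu=1/\zeta$ for MCP. We choose $\zeta$ so that $\mu\le1/(8\kappa)$, and put
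$$\alpha=1/\kappa,\qquad K=\lceil20\kappa^2\ell\rceil,\qquad h=\frac{\{\sigma^2(s+\ell)+m\}\ell}{T}.$$
The map $\mathrm{prox}(z)=\arg\min_x\{\frac12(x-z)^2+\alpha p_\lambda(x)\}$ acts entrywise. The estimator is computed in polynomial time from $\lambda$ and the bounds $\kappa,\sigma,m$.

**Step 1 (selection).** For $k=1,\dots,K$, take the next two blocks of length $b_k=\lfloor T/(8(k^2\wedge K))\rfloor$. Discard the first, and let $S_k$ be the sample covariance of the second. These blocks fit in the sample. From $\Theta^0=0$ and $\Gamma^0=-I_d$, compute
$$\Theta^k=\mathrm{prox}(\Theta^{k-1}-\alpha\Gamma^{k-1}),\qquad\Gamma^k=\Gamma^{k-1}+S_k(\Theta^k-\Theta^{k-1}).$$
Put $\widehat\Theta^{\rm pen}=\Theta^K$. Let $\widehat{\mathcal A}$ be the smallest symmetric set containing the diagonal and every $(i,j)$ with $|\Theta^K_{ij}|>\lambda/2$.

The next two steps reuse the sample, with $\widehat{\mathcal A}$ in place of $\mathcal A$ in the definitions of $P,\mathcal V,s,h$.

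**Step 2 (pilots).** Let $n=\lfloor h^{1/3}T\rfloor$. Take $4K$ consecutive blocks of length $\lfloor n/(4K)\rfloor$ in $\{1,\dots,n\}$, and let $S'_1,\dots,S'_{2K}$ be the sample covariances of the even-numbered ones. From $U^0=0$, compute
$$U^k=U^{k-1}+\alpha P(I_d-S'_kU^{k-1}).$$
The pilot $\Theta_1$ is the symmetric part of $K^{-1}\sum_{k=K+1}^{2K}U^k$. Compute $\Theta_2$ in the same way from $\{n+1,\dots,2n\}$.

**Step 3 (projection).** With $I_3=\{3n+1,\dots,T\}$, put
$$\widehat\Theta=\Pi_{\Theta_1}\big(\Theta_1+\Theta_2-\Theta_1S_{I_3}\Theta_2\big).\tag{2}$$
This projects a de-biased matrix onto $\mathcal V$ in the local metric of the chosen loss.

If $\Theta_1$, $\Theta_2$ or $\widehat\Theta$ is undefined, or has an eigenvalue outside $[1/(2\kappa),2\kappa]$, we replace it by $I_d$.

### 3.2 Error bounds and support recovery

Our scaling and signal conditions are
$$T\ge C_0(\sigma^2\ell+m)\ell,\qquad\lambda\ge C_0\sigma\sqrt{\ell/T},\tag{3}$$
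$$\theta_{\min}\ge(\zeta+1)\lambda.\tag{4}$$

**Theorem 3.1.** *Under Assumptions 1 and 2 and condition (3), with $C_0$ large enough, the following hold with probability at least $1-C(dT)^{-3}$.*

*(i) $\|\widehat\Theta^{\rm pen}-\Theta_0\|_F\le C\lambda\sqrt{k_0}$ and $\|\widehat\Theta^{\rm pen}-\Theta_0\|_1\le C\lambda k_0$.*

*(ii) If (4) also holds, then $\widehat{\mathcal A}=\mathcal A$.*

**Remark.** (i) In the standard case, (3) asks for $T\gtrsim\log^2d$. Part (i) has the form of the error bounds of Poignard and Asai (2021). Their Stein bound needs $T\gtrsim k_0\log d$, and their other bounds take $\lambda\gtrsim d\sqrt{\log d/T}$.

(ii) The order $\sqrt{\log d/T}$ in (4) is necessary even for independent Gaussian data (Wang, Wainwright and Ramchandran, 2010).

(iii) Since $s\theta_{\min}^2\le\kappa^2$, conditions (3) and (4) imply $h\le C/C_0$.

### 3.3 The oracle property in every norm

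We now state the main result.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 and conditions (3) and (4) hold, with $C_0$ large enough, and fix any $\nu$. On an enlarged probability space, there are a centered Gaussian matrix $Z^G\in\mathcal V$ with the covariance of $Z$, and an event $\mathcal E$ of probability at least $1-C(dT)^{-3}$, with the following properties. On $\mathcal E$, the estimator $\widehat\Theta$ is positive definite and has support $\mathcal A$. Moreover,*
$$\big\|\mathbf 1_{\mathcal E}(\widehat\Theta-\Theta_0-Z^G)\big\|_\psi\le C\,\frac{\sigma h^{1/8}}{\sqrt T},\qquad\|Z^G\|_\psi\le C\,\frac{\sigma}{\sqrt T}.\tag{5}$$

Let $\|\cdot\|_\star$ be any norm on $\mathcal V$, extended to all matrices by $\|M\|_\star=\|P_{\mathcal V}M\|_\star$. For a standard Gaussian element $G$ of $\mathcal V$, put $w_\star=\mathbb E\|G\|_\star$. Put also $v_\star=\sup_{\|B\|_F=1}\|B\|_\star$, so that $v_\star\le\sqrt{\pi/2}\,w_\star$.

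**Corollary 3.3.** *Under the conditions of Theorem 3.2, for every such norm,*
$$\mathbb E\|\widehat\Theta-\Theta_0\|_\star\le C\frac{\sigma w_\star}{\sqrt T},\qquad\mathbb E\|\widehat\Theta-\Theta_0-Z^G\|_\star\le Ch^{1/8}\frac{\sigma w_\star}{\sqrt T}.$$
*For $x\ge1$, both bounds hold without expectations, with $w_\star+v_\star\sqrt x$ in place of $w_\star$, with probability at least $1-2e^{-x}-C(dT)^{-3}$.*

**Remark.** (i) The usual norms satisfy the following bounds, up to constants.

| Norm | $\ell_1$ | Frobenius | maximum | spectral | row-sum |
|---|---|---|---|---|---|
| $w_\star$ | $k_0$ | $\sqrt{k_0}$ | $\sqrt{\log d}$ | $\sqrt{s+\log d}$ | $s+\sqrt{s\log d}$ |

By Section 2, the spectral bound passes to the implied estimator of $(A_1,\dots,A_p)$.

(ii) In the standard case, $h\to0$ as soon as $T\gg(s+\ell)\ell$. No other condition links $T$ to $k_0$. The exponent $1/8$ is not optimized.

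(iii) For independent Gaussian data and the Stein loss, $\mathrm{Cov}(Z)=2H_{\Theta_0}^{-1}/T$. This is the inverse Fisher information of the model with known support. Hence $\mathbb E\|Z^G\|_\star\ge cw_\star/\sqrt T$, and the risk of $\widehat\Theta$ is $\{1+O(h^{1/8})\}\mathbb E\|Z^G\|_\star$, uniformly over all norms.

The rate cannot be improved in any norm, even if the support is known.

**Proposition 3.4.** *Let the $X_t$ be independent $\mathcal N(0,\Theta^{-1})$ vectors. Let $\Theta_0$ satisfy Assumption 1, and let $T\ge4\kappa^2(s+\log d)$. Let $\mathcal U$ be the set of $\Theta\in\mathcal V$ with $\|\Theta-\Theta_0\|^2\le(s+\log d)/T$ and $\|\Theta-\Theta_0\|_{\max}^2\le\log d/T$. For every norm and every estimator $\widetilde\Theta$,*
$$\sup_{\Theta\in\mathcal U}\mathbb E_\Theta\|\widetilde\Theta-\Theta\|_\star\ge c\,w_\star/\sqrt T .$$

Theorem 3.2 concerns the estimator (2), and we do not claim it for one-shot penalized programs. Our tools do improve the guarantee for the one-shot Stein program, taken with the spectral constraint of Loh and Wainwright (2017).

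**Proposition 3.5.** *Put $\delta_T=\sigma\sqrt{\ell/T}+\sigma^2\sqrt{sk_0}/T$. Suppose Assumptions 1 and 2 hold, $\mu<(2\kappa)^{-2}$, $\lambda\ge C_0\delta_T$, and (4) holds. With probability at least $1-C(dT)^{-3}$, the program*
$$\min_{0\prec\Theta\preceq2\kappa I_d}\Big\{\mathrm{tr}(\widehat S\Theta)-\log\det\Theta+\sum_{i,j}p_\lambda(\Theta_{ij})\Big\}$$
*has a unique stationary point. It equals the oracle estimator, has support $\mathcal A$, and lies within $C\delta_T$ of $\Theta_0$ in maximum norm.*

**Remark.** In the standard case, the rate is $\sqrt{\ell/T}$ once $T\gtrsim sk_0/\ell$. Corollary 3.7 of Poignard and Asai (2021) needs $T\gtrsim\|\Sigma\|_\infty^4k_0^2\log d$ and a bound on the inverse Hessian.

## 4 Technical appendix

### 4.1 Known results

Below, $G$ is a standard Gaussian vector in the relevant Euclidean space.

**(F1)** If $f$ is real and $L$-Lipschitz, then $\mathbb Ee^{f(G)-\mathbb Ef(G)}\le e^{L^2/2}$. For locally Lipschitz $f$, $\mathrm{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$.

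**(F2)** (Talagrand's comparison; Liaw et al., 2017, Theorem 4.1.) Let $M$ be a random vector with $\|M\|_\psi\le v$, and let $\|\cdot\|_\star$ be a norm with constants $w_\star,v_\star$ on its space. Then $\mathbb E\|M\|_\star\le Cvw_\star$, and $\|M\|_\star\le Cv(w_\star+v_\star\sqrt x)$ with probability at least $1-e^{-x}$.

**(F3)** (Bandeira and van Handel, 2016.) On $\mathcal V$, and on the space of all matrices supported on $\mathcal A$, the spectral norm has $w_\star\le C\sqrt{s+\log d}$.

**(F4)** (Tropp, 2012, Theorem 1.3.) Independent, centered, symmetric $k\times k$ matrices with $\|M_i\|\le1$ satisfy $\mathbb P(\|J^{-1}\sum_{i\le J}M_i\|>x)\le2ke^{-Jx^2/8}$.

**(F5)** (Bhatia, 1997, Theorem X.1.1.) If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$.

**(F6)** (Maurey–Pisier; Pisier, 1986.) A locally Lipschitz map $f$ into $\mathcal V$ satisfies $\mathbb E\|f(G)-\mathbb Ef(G)\|_\star\le\frac\pi2w_\star\,\mathbb E\|Df(G)\|$.

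**(F7)** (Brascamp and Lieb, 1976.) A law with a log-concave density with respect to a Gaussian law of covariance $\tau^2I$ has covariance at most $\tau^2I$.

### 4.2 Intermediary results

Put $\omega=(dT)^{-10}$ and $q=1-1/(2\kappa^2)$. Then $\|I_d-\alpha\Sigma\|\le1-\kappa^{-2}\le q^2$ and $q^K\le\omega$. The constants $C$ never depend on $C_0$, which is fixed last. Wherever the lemmas below are used, $\sigma^2\le T$ and $T$ is as large as needed.

We write $M=O_\psi(v)$ if, with probability at least $1-C(dT)^{-3}$, $M$ coincides with a random matrix of $\psi$-norm at most $Cv$. We call $r$ *negligible* if $(\mathbb E\|r\|_F^2)^{1/2}\le C\omega$. By Markov's inequality, a negligible matrix is $O_\psi(1/T)$.

Let $\mathcal F_\tau$ be generated by $(g_t)_{t\le\tau}$. A block $I$ *follows* $\tau$ if $\min I\ge\tau+m$. In that case the matrix $\mathbf X^*$ with rows $X_t^{*\top}$, $t\in I$, is independent of $\mathcal F_\tau$. It is a $\sigma$-Lipschitz function of
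$$g_I=(g_t:\ \min I-m<t\le\max I).$$
Let $S_I^*=\mathbf X^{*\top}\mathbf X^*/|I|$ and $\Sigma^*=\mathbb ES_I^*$. By (F1), $\|X_t^*\|$ has $L^8$ norm at most $C\sqrt{dT}$. Assumption 2 and Hölder's inequality then give
$$(\mathbb E\|S_I-S_I^*\|_F^2)^{1/2}+\|\Sigma-\Sigma^*\|_F\le(dT)^{-19}.\tag{6}$$

**Lemma 4.1.** *Let $I$ follow $\tau$, with $b=|I|\ge\sigma^2(k+\ell)$. Let $E\subset\mathbb R^d$ be an $\mathcal F_\tau$-measurable subspace of dimension at most $k$. With probability at least $1-\omega$,*
$$|a^\top(S_I-\Sigma)v|\le C\sigma\sqrt{(k+\ell)/b}\,\|a\|\|v\|\quad\text{for all }a,v\in E.$$

*Proof.* Condition on $\mathcal F_\tau$. For a unit vector $v$, (F1) shows that $\|\mathbf X^*v\|$ is within $\sigma(1+\sqrt{2x})$ of $(bv^\top\Sigma^*v)^{1/2}$ with probability at least $1-2e^{-x}$. Take $x=3k+100\ell$ and a $1/4$-net of the unit sphere of $E$ with at most $9^k$ points. Squaring gives the stated bound for $S_I^*-\Sigma^*$, with probability at least $1-2(dT)^{-100}$. Conclude by (6) and Markov's inequality. □

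**Lemma 4.2.** *Let $I$ follow $\tau$, with $b=|I|\ge\sigma^2(s+\ell)$. Let $D_1,D_2$ be $\mathcal F_\tau$-measurable matrices of norm at most one. Then*
$$P\big(D_1(S_I-\Sigma)D_2\big)=\xi+r,$$
*where $r$ is negligible and, given $\mathcal F_\tau$, $\xi$ is a centered $C\sigma/\sqrt b$-Lipschitz function of $g_I$. In particular, $\mathbb E[e^{\langle B,\xi\rangle}\mid\mathcal F_\tau]\le\exp(C\sigma^2\|B\|_F^2/b)$ for all $B$.*

*Proof.* Let $\mathcal C$ be the convex set of $b\times d$ matrices $W$ whose column submatrices satisfy $\|W_{\cdot\mathcal A_j}\|\le C_1\sqrt b$ for all $j$. For $W\in\mathcal C$ and any $b\times d$ matrix $F$, the symmetry of $\mathcal A$ gives
$$\|P(F^\top W)\|_F^2=\|P(W^\top F)\|_F^2=\sum_j\|W_{\cdot\mathcal A_j}^\top F_{\cdot j}\|^2\le C_1^2b\|F\|_F^2.\tag{7}$$
Let $\pi$ be the Euclidean projection onto $\mathcal C$, which is 1-Lipschitz and fixes zero. Put
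$$\Phi=b^{-1}P\big(\pi(\mathbf X^*D_1^\top)^\top\pi(\mathbf X^*D_2)\big),\qquad\Phi'=P(D_1S_I^*D_2).$$
By (7), $\Phi$ is $2C_1\sigma/\sqrt b$-Lipschitz in $g_I$.

Apply the proof of Lemma 4.1 to the spans of the columns of $D_1^\top$ and of $D_2$ indexed by each $\mathcal A_j$. For $C_1$ large, it shows that $\Phi=\Phi'$ outside an event of probability $(dT)^{-96}$. Since always $\|\Phi-\Phi'\|_F\le2\|\mathbf X^*\|_F^2/b$, Hölder's inequality shows that $\Phi-\Phi'$ is negligible.

Set $\xi=\Phi-\mathbb E[\Phi\mid\mathcal F_\tau]$. Then
$$r=P\big(D_1(S_I-S_I^*+\Sigma^*-\Sigma)D_2\big)+(\Phi'-\Phi)+\mathbb E[\Phi-\Phi'\mid\mathcal F_\tau],$$
which is negligible by (6). The last claim is (F1). □

The conclusions of Lemma 4.2 persist under integration against $\nu$, and under $\mathcal F_\tau$-measurable linear maps of bounded norm.

**Lemma 4.3.** *Let $J\le T$. Let $\xi_1,\dots,\xi_J$ be centered 1-Lipschitz functions of independent standard Gaussian vectors, with values in $\mathcal V$, and put $W=J^{-1/2}\sum_i\xi_i$. On an enlarged space, there is a centered Gaussian $W^G$ with the covariance of $W$ such that $W-W^G=O_\psi((\ell/J)^{1/4})$.*

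*Proof.* Write $\xi_i=f_i(B_{i,1})$ for independent Brownian motions $(B_{i,t})_{t\le1}$. The Clark–Ocone formula gives
$$\xi_i=\int_0^1D_{i,t}\,dB_{i,t},\qquad D_{i,t}=\mathbb E[Df_i(B_{i,1})\mid B_{i,t}],\qquad\|D_{i,t}\|\le1.$$
Put $Q_t=J^{-1}\sum_iD_{i,t}D_{i,t}^\top$. By martingale representation, $W=\int_0^1Q_t^{1/2}d\beta_t$ for a standard Brownian motion $\beta$ in $\mathcal V$, on an enlarged space. Define $W^G=\int_0^1(\mathbb EQ_t)^{1/2}d\beta_t$. It is Gaussian with covariance $\int_0^1\mathbb EQ_t\,dt=\mathrm{Cov}(W)$.

By (F5), the quadratic variation of $\langle B,W-W^G\rangle$ is at most $\|B\|_F^2\Lambda$, where $\Lambda=\int_0^1\|Q_t-\mathbb EQ_t\|\,dt$. Take $x=8\sqrt{\ell/J}$. Since $\|Q_t-\mathbb EQ_t\|\le1$, (F4) gives $\mathbb E(\Lambda-x)_+\le2d^2(dT)^{-8}$. Hence $\mathbb P(\Lambda>2x)\le C(dT)^{-6}$. The exponential supermartingale yields, for all $B$,
$$\mathbb E\big[\mathbf 1\{\Lambda\le2x\}\,e^{\langle B,W-W^G\rangle}\big]\le e^{x\|B\|_F^2}.$$
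This proves the claim. □

**Lemma 4.4.** *Under the conditions of Theorem 3.2, run Step 2 with the true $\mathcal A$. For $i=1,2$, with probability at least $1-C(dT)^{-3}$, we have $\|\Theta_i-\Theta_0\|\le Ch^{1/3}$ and $\Theta_i-\Theta_0=\xi+r$. Here $r$ is negligible and*
$$\mathbb E[e^{\langle B,\xi\rangle}\mid\mathcal F_{(i-1)n}]\le\exp(C\sigma^2\|B\|_F^2/n)\quad\text{for all }B.$$

*Proof.* The block length satisfies $b\ge ch^{-2/3}\{\sigma^2(s+\ell)+m\}$. Hence each even block follows the end of the previous one, and the first follows $(i-1)n$. On matrices supported on $\mathcal A$, the map $\mathcal MM=M-\alpha P(\Sigma M)$ has norm at most $q^2$. Since $P(\Sigma\Theta_0)=I_d$,
$$U^k-\Theta_0=\mathcal M(U^{k-1}-\Theta_0)-\alpha P\big((S'_k-\Sigma)U^{k-1}\big).$$

Put $a_k=2\kappa(1+\sqrt d\,q^k)$. Apply Lemma 4.2 to $S'_j$, with $D_1=I_d$ and $D_2=a_{j-1}^{-1}U^{j-1}\mathbf 1\{\|U^{j-1}\|\le a_{j-1}\}$, and call the two terms $\xi_j,r_j$. Define
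$$\Delta^k=-\mathcal M^k\Theta_0-\alpha\sum_{j\le k}a_{j-1}\mathcal M^{k-j}(\xi_j+r_j).$$
If $\|U^j\|\le a_j$ for all $j<k$, then $U^k-\Theta_0=\Delta^k$. Moreover,
$$a_{j-1}\|\mathcal M^{k-j}\|\le q^{k-j-1}a_k.\tag{8}$$

By (8) and successive conditioning, the part of $\Delta^k$ involving the $\xi_j$ has $\psi$-norm at most $C\sigma a_k/\sqrt b$. By (F2) and (F3), its spectral norm is at most $C\sigma a_k\sqrt{(s+\ell)/b}\le a_k/4$, with probability at least $1-\omega$. By Markov's inequality, the part involving the $r_j$ is at most $a_k/4$ with probability at least $1-C\omega^2$. On these events,
$$\|\Theta_0+\Delta^k\|\le\kappa+\kappa\sqrt d\,q^{2k}+a_k/2\le a_k.$$
By induction, $U^k-\Theta_0=\Delta^k$ for all $k\le2K$, with probability at least $1-CK\omega$.

Now average over $K<k\le2K$, where $a_k\le4\kappa$. By (8), each $\xi_j+r_j$ is multiplied by a deterministic operator of norm at most $C/K$. The resulting sum of the $\xi_j$ has conditional variance proxy $C\sigma^2/(Kb)\le C\sigma^2/n$, and the other terms are negligible. Symmetrization preserves both facts. Finally, (F2) and (F3) bound the spectral error by $C\sigma\sqrt{(s+\ell)/n}\le Ch^{1/3}$. In particular, the pilot is not replaced by $I_d$. □

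## 5 Proofs

*Proof of Theorem 3.1.* The map prox is $(1-\alpha\mu)^{-1}$-Lipschitz. It vanishes on $[-\alpha\lambda,\alpha\lambda]$ and is the identity outside $(-\zeta\lambda,\zeta\lambda)$.

Fix a column $j$. Write $\theta=\Theta_0e_j$, $\theta^k=\Theta^ke_j$, $\mathcal N=\mathcal A_j$, and
$$v^k=\theta^k-\theta^{k-1},\qquad\xi^k=\sum_{i\le k}(S_i-\Sigma)v^i,\qquad z^k=\theta+(I_d-\alpha\Sigma)(\theta^k-\theta).$$
Then $\Gamma^ke_j=\Sigma(\theta^k-\theta)+\xi^k$, so that
$$\theta^{k+1}=\mathrm{prox}(z^k-\alpha\xi^k),\qquad0\le k\le K,$$
where the case $k=K$ defines $\theta^{K+1}$. Let $J_k=\{i:|z_i^{k-1}|\vee|z_i^k|>\alpha\lambda/2\}$. Both $v^k$ and $J_k$ are determined by $S_1,\dots,S_{k-1}$.

Let $\mathcal D$ consist of the $e_i$ and of the $d$ vectors representing the linear forms
$$x\mapsto(\Sigma_{\mathcal{NN}}^{-1}x_{\mathcal N})_i\quad(i\in\mathcal N),\qquad x\mapsto x_i-\Sigma_{i\mathcal N}\Sigma_{\mathcal{NN}}^{-1}x_{\mathcal N}\quad(i\notin\mathcal N).$$
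Their norms are at most $1+\kappa^2$. By (3), $b_k\ge cC_0\{\sigma^2(\lambda^{-2}+\ell)+m\}$, and also $b_k\ge T/(16k^2)$. Lemma 4.1 and a union bound show that, with probability at least $1-Cd^2K\omega$, for all $j$ and $k\le K$,
$$|a^\top(S_k-\Sigma)v^k|\le Ck\sigma\sqrt{\ell/T}\,\|v^k\|\qquad(a\in\mathcal D),\tag{9}$$
$$\|((S_k-\Sigma)v^k)_{J_k}\|\le\|v^k\|/(4\kappa^2)\qquad\text{whenever }|J_k|\le72\kappa^6\lambda^{-2}.\tag{10}$$
We work on this event.

We claim that $\|v^k\|\le q^{k-1}$ for $k\le K+1$. This holds for $v^1=\mathrm{prox}(\alpha e_j)$. Suppose it holds up to $k$. By (9) and (3),
$$|a^\top\xi^i|\le C\sigma\sqrt{\ell/T}\le\lambda/4\qquad(a\in\mathcal D,\ i\le k).\tag{11}$$
Hence $\theta^k$ and $\theta^{k+1}$ vanish outside $J_k$. Also $\|\theta^i\|\le2\kappa^2$ and $\|z^i\|\le3\kappa^2$ for $i\le k$, so $|J_k|\le72\kappa^6\lambda^{-2}$. The arguments of prox at steps $k+1$ and $k$ differ by $(I_d-\alpha\Sigma)v^k-\alpha(S_k-\Sigma)v^k$. Thus (10) gives
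$$\|v^{k+1}\|\le\frac{1-\kappa^{-2}+\kappa^{-2}/4}{1-\kappa^{-2}/8}\,\|v^k\|\le q\|v^k\|.$$
This proves the claim, and (11) up to $i=K$.

The map $x\mapsto\mathrm{prox}(\theta+(I_d-\alpha\Sigma)(x-\theta)-\alpha\xi^K)$ is a $q$-contraction sending $\theta^K$ to $\theta^{K+1}$. Its fixed point $\theta^\circ$ therefore satisfies
$$\|\theta^K-\theta^\circ\|\le2\kappa^2\omega\le\lambda/(4\sqrt d).\tag{12}$$

*Point (i).* Put $\delta=\theta^\circ-\theta$. The fixed point equation reads $\Sigma\delta+\xi^K+y=0$, with $y_i\in\partial p_\lambda(\theta_i^\circ)$. We have $|y_i|\le\lambda$ for all $i$, and $y_i\delta_i\ge\lambda|\delta_i|-\mu\delta_i^2$ for $i\notin\mathcal N$. Multiplying the equation by $\delta$ and using (11),
$$(\kappa^{-1}-\mu)\|\delta\|^2+\tfrac34\lambda\|\delta_{\mathcal N^c}\|_1\le\tfrac54\lambda\|\delta_{\mathcal N}\|_1 .$$
Hence $\|\delta\|\le C\lambda|\mathcal N|^{1/2}$ and $\|\delta\|_1\le C\lambda|\mathcal N|$. Use (12) and sum over the columns.

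*Point (ii).* Let $x$ equal $\theta_{\mathcal N}-\Sigma_{\mathcal{NN}}^{-1}\xi^K_{\mathcal N}$ on $\mathcal N$, and zero elsewhere. By (11) and (4), $|x_i|\ge(\zeta+\frac34)\lambda$ on $\mathcal N$. The vector $\Sigma(x-\theta)+\xi^K$ vanishes on $\mathcal N$, and by (11) its other entries are at most $\lambda/4$ in absolute value. So $x$ is the fixed point $\theta^\circ$. By (12), thresholding $\theta^K$ at $\lambda/2$ selects exactly $\mathcal N$. □

*Proof of Theorem 3.2.* By Theorem 3.1, we may run Steps 2 and 3 with the true $\mathcal A$. Until the last part, $\widehat\Theta$ denotes the matrix (2) before any replacement. For a block $I$, put $Z_I=-\Pi_{\Theta_0}(\Theta_0(S_I-\Sigma)\Theta_0)$. If $|I|\ge\sigma^2(s+\ell)$, Lemma 4.2 gives
$$Z_I=\xi_I+r_I,\tag{13}$$
where $r_I$ is negligible and $\xi_I$ is a centered $C\sigma/\sqrt{|I|}$-Lipschitz function of $g_I$.

*Linearization.* Put $\Delta_i=\Theta_i-\Theta_0$ and $E=S_{I_3}-\Sigma$. We have $\Theta_1+\Theta_2-\Theta_1\Sigma\Theta_2=\Theta_0-\Delta_1\Sigma\Delta_2$ and $\Pi_{\Theta_1}\Theta_0=\Theta_0$. Therefore
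$$\widehat\Theta-\Theta_0=-\Pi_{\Theta_1}(\Theta_1E\Theta_2)-\Pi_{\Theta_1}(\Delta_1\Sigma\Delta_2).\tag{14}$$
The spectra of $R_a(\Theta_1)$ and $\mathcal K_{\Theta_1}$ lie in $[c,C]$, so $\|H_{\Theta_1}^{-1}\|+\|\Pi_{\Theta_1}\|\le C$. The resolvent identity gives
$$\|R_a(\Theta_1)-R_a(\Theta_0)\|+\|H_{\Theta_1}^{-1}-H_{\Theta_0}^{-1}\|\le C\|\Delta_1\|.$$

The first term in (14) equals
$$-H_{\Theta_1}^{-1}\int P_{\mathcal V}\big(R_a(\Theta_1)\Theta_1\,E\,\Theta_2R_{a'}(\Theta_1)\big)\,d\nu .$$
Replace $H_{\Theta_1}^{-1}$, $R_a(\Theta_1)\Theta_1$ and $\Theta_2R_{a'}(\Theta_1)$, one at a time, by their values at $\Theta_1=\Theta_2=\Theta_0$. The result is $Z_{I_3}$. On the $\mathcal F_{2n}$-measurable event $\{\|\Delta_1\|\vee\|\Delta_2\|\le Ch^{1/3}\}$, each of the three differences contains one factor of norm at most $Ch^{1/3}$. The block $I_3$ follows $2n$ and has length at least $T/2$. By Lemmas 4.2 and 4.4, the first term in (14) is thus $Z_{I_3}+O_\psi(\sigma h^{1/3}/\sqrt T)$.

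For the second term, the map $M\mapsto\Pi_{\Theta_1}(\Delta_1\Sigma M)\mathbf 1\{\|\Delta_1\|\le Ch^{1/3}\}$ is $\mathcal F_n$-measurable and has norm at most $Ch^{1/3}$. By Lemma 4.4 with $i=2$, this term is $O_\psi(\sigma h^{1/3}/\sqrt n)=O_\psi(\sigma h^{1/6}/\sqrt T)$.

Finally, $Z-Z_{I_3}=(3n/T)(Z_{\{1,\dots,3n\}}-Z_{I_3})$, which is $O_\psi(\sigma\sqrt n/T)$ by (13). Altogether,
$$\widehat\Theta-\Theta_0-Z=O_\psi(\sigma h^{1/6}/\sqrt T).\tag{15}$$

*Gaussian coupling.* Put $b_0=\lceil\sigma^2(s+\ell)\rceil+m$ and $b=\lfloor Th^{1/2}/\ell\rfloor$. Then $b\asymp b_0h^{-1/2}$ and $b\ge b_0$. Partition $\{1,\dots,T\}$ into $J=\lfloor T/(b+b_0)\rfloor$ long blocks of length $b$, each preceded by a short block of length $b_0$. The first short block absorbs the leftover times. Then $J\ge c\ell h^{-1/2}$, and the short blocks have total length at most $CTh^{1/2}$.

By (13), $Z=W+W'+r$, where $r$ is negligible and
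$$W=\sum_{I\text{ long}}\frac{|I|}T\xi_I,\qquad W'=\sum_{I\text{ short}}\frac{|I|}T\xi_I .$$
Within each sum the sets of times indexing the $g_I$ are disjoint, so the terms are independent. Hence
$$\|W\|_\psi\le C\sigma/\sqrt T,\qquad\|W'\|_\psi\le C\sigma h^{1/4}/\sqrt T.\tag{16}$$
Each $\xi_I$ in $W$ is $C\sigma/\sqrt b$-Lipschitz, and $bJ\le T$. After rescaling, Lemma 4.3 gives a Gaussian $W^G$ with the covariance of $W$ and
$$W-W^G=O_\psi(\sigma h^{1/8}/\sqrt T).$$

Comparing the standard deviations of $\langle B,Z\rangle$ and $\langle B,W\rangle$ through (16), we get
$$\|\mathrm{Cov}(Z)\|\le C\sigma^2/T,\qquad\|\mathrm{Cov}(Z)-\mathrm{Cov}(W)\|\le C\sigma^2h^{1/4}/T.$$
Enlarge the space so that $W^G=\mathrm{Cov}(W)^{1/2}G$ with $G$ standard Gaussian, and set $Z^G=\mathrm{Cov}(Z)^{1/2}G$. By (F5), $\|Z^G-W^G\|_\psi\le C\sigma h^{1/8}/\sqrt T$. Thus $Z-Z^G=O_\psi(\sigma h^{1/8}/\sqrt T)$. Together with (15), this gives (5), since restriction to an event does not increase a $\psi$-norm.

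*Support and positivity.* By (5), (F2) and (F3), with probability at least $1-C(dT)^{-3}$,
$$\|\widehat\Theta-\Theta_0\|\le C\sigma\sqrt{(s+\ell)/T}\le1/(2\kappa),\qquad\|\widehat\Theta-\Theta_0\|_{\max}\le C\sigma\sqrt{\ell/T}<\theta_{\min}.$$
Include this event in $\mathcal E$. On it, $\widehat\Theta$ is not replaced, is positive definite, and has support $\mathcal A$. □

*Proof of Corollary 3.3.* Apply (F2) to $\mathbf 1_{\mathcal E}(\widehat\Theta-\Theta_0)$ and to $\mathbf 1_{\mathcal E}(\widehat\Theta-\Theta_0-Z^G)$. It remains to bound the expectations outside $\mathcal E$. We always have $\|\widehat\Theta-\Theta_0\|_F\le C\sqrt d$, and $\mathbb E\|Z^G\|_F^2\le Cd^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Cv_\star d(dT)^{-3/2}\le Cw_\star/T$. This is absorbed because $h\ge1/T$. □

*Proof of Proposition 3.4.* Let
$$\mathcal B=\{M\in\mathcal V:\ \|M\|\le C_2\sqrt{s+\log d},\ \|M\|_{\max}\le C_2\sqrt{\log d}\},$$
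with $C_2$ so large that $\mathbb P(G\notin\mathcal B)\le1/40$. By (F1), $\mathbb E\|G\|_\star^2\le w_\star^2+v_\star^2\le3w_\star^2$. The Cauchy–Schwarz inequality then gives $\mathbb E[\|G\|_\star\mid G\in\mathcal B]\ge w_\star/2$.

Take as prior the law of $\Theta=\Theta_0+\tau G$ given $G\in\mathcal B$, where $\tau=\epsilon/\sqrt T$ and $\epsilon\le1/C_2$ is a small constant. This prior is carried by $\mathcal U$, on which all eigenvalues lie in $[1/(2\kappa),2\kappa]$.

The likelihood is proportional to $\exp\{\frac T2(\log\det\Theta-\langle\Theta,y\rangle)\}$, where $y=P_{\mathcal V}\widehat S$. It is log-concave in $\Theta$. The posterior mean $f(y)$ has derivative $-\frac T2\mathrm{Cov}(\Theta\mid y)$, so by (F7) it is $\epsilon^2/2$-Lipschitz.

Given $\Theta$, the data matrix is $\mathbf X=\mathbf G\Theta^{-1/2}$ with $\mathbf G$ standard Gaussian. As in (7), the derivative of $y$ in $\mathbf G$ has norm at most $C\max_j\|\mathbf X_{\cdot\mathcal A_j}\|/T$. The second moment of this bound is at most $C/T$, because $T\ge s+\log d$. Put $\bar f(\Theta)=\mathbb E_\Theta f(y)$. By (F6) and (F1), for unit $B\in\mathcal V$,
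$$\mathbb E_\Theta\|f-\bar f(\Theta)\|_\star\le C\epsilon^2w_\star/\sqrt T,\qquad\mathrm{Var}_\Theta\langle B,f\rangle\le C\epsilon^4/T.$$

The derivative of $\langle B,\bar f\rangle$ in a unit direction $B'$ is $-\frac T2\mathrm{Cov}_\Theta(\langle B,f\rangle,\langle B',y\rangle)$. Its modulus is at most $C\epsilon^2$, so $\bar f$ is $C\epsilon^2$-Lipschitz on $\Theta_0+\tau\mathcal B$. Let $\pi$ be the projection onto $\mathcal B$, and put $F=\bar f(\Theta_0+\tau\pi G)$. By (F6), $\mathbb E\|F-\mathbb EF\|_\star\le C\epsilon^2\tau w_\star$. By the symmetry of $\mathcal B$, $\mathbb E[F\mid G\in\mathcal B]=\Theta_0$. Hence, under the prior,
$$\mathbb E\|\bar f(\Theta)-\Theta_0\|_\star\le2\,\mathbb E[\|F-\mathbb EF\|_\star\mid G\in\mathcal B]\le C\epsilon^2\tau w_\star .$$

The triangle inequality now gives $\mathbb E\|\Theta-f\|_\star\ge(\epsilon/2-C\epsilon^2)w_\star/\sqrt T$, which is at least $cw_\star/\sqrt T$ for small $\epsilon$. For any estimator, Jensen's inequality gives $\mathbb E\|\widetilde\Theta-f\|_\star\le\mathbb E\|\widetilde\Theta-\Theta\|_\star$. Therefore $\mathbb E\|\Theta-f\|_\star\le2\,\mathbb E\|\widetilde\Theta-\Theta\|_\star$, and the result follows. □

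*Proof of Proposition 3.5.* Since $\theta_{\min}\le\kappa$, we have $\delta_T\le\kappa/C_0$. Since $k_0\ge s$, it follows that $T\ge\sigma^2(s+\ell)$. Take $Z$ as in (1) for the Stein loss, so that $P_{\mathcal V}(\widehat S-\Sigma+\Sigma Z\Sigma)=0$. By Lemma 4.2, $Z=O_\psi(\sigma/\sqrt T)$.

Wick's formula gives $\mathbb E\,\mathrm{tr}\,G^4\le3sk_0$. Apply (F2) to the Schatten 4-norm $\|\cdot\|_{S_4}$, and use Lemma 4.1 and a union bound for the entries. With the stated probability,
$$\|Z\|^2\le\|Z\|_{S_4}^2\le C\delta_T,\qquad\|Z\|_{\max}+\|\Sigma Z\Sigma\|_{\max}+\|\widehat S-\Sigma\|_{\max}\le C\delta_T.$$
The matrix $\Theta'=\Theta_0+Z$ then has its spectrum in $[3/(4\kappa),3\kappa/2]$, and
$$\widehat S-\Theta'^{-1}=(\widehat S-\Sigma+\Sigma Z\Sigma)-\Sigma Z\Sigma Z\Theta'^{-1}.$$
The last term has Frobenius norm at most $C\|Z\|_{S_4}^2\le C\delta_T$. So at $\Theta'$, the gradient of the loss restricted to $\mathcal V$ has norm at most $C\delta_T$.

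The loss is $(2\kappa)^{-2}$-strongly convex on $\{0\prec\Theta\preceq2\kappa I_d\}$, which contains the Frobenius ball of radius $1/(4\kappa)$ around $\Theta'$. Hence the oracle estimator $\Theta^\circ$ exists and $\|\Theta^\circ-\Theta'\|_F\le C\delta_T$. It follows that
$$\|\Theta^\circ-\Theta_0\|_{\max}\le C\delta_T\le\lambda,\qquad\|\widehat S-(\Theta^\circ)^{-1}\|_{\max}\le C\delta_T\le\lambda.$$
By (4), $|\Theta^\circ_{ij}|\ge\zeta\lambda$ on $\mathcal A$, where both the gradient of the loss and $p_\lambda'$ vanish. Outside $\mathcal A$, the gradient lies in $[-\lambda,\lambda]$. Thus $\Theta^\circ$ is stationary. Since $\mu<(2\kappa)^{-2}$, the penalized objective is strictly convex on the feasible set, so it has no other stationary point. □
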